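# A Growing-Degree Perspective on the Spectra of Neural Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Does the spectrum of a neural network kernel depend on the input distribution? How far down the spectrum must one look before it does? Which features of the data appear there? Yang and Salman showed that, at each fixed degree and in large dimension $d$, the Conjugate Kernel and the Neural Tangent Kernel have the same eigenvalues over the boolean cube, the sphere, and the standard Gaussian. We extend their theorem to all inputs with i.i.d. centered coordinates of finite variance, and to degrees that grow with $d$. For inputs normalized to the sphere whose coordinates have $p\ge 2$ moments, their formula holds up to degree $d^{\min(1/2,\,1-2/p)}$, and this exponent is sharp. At degree of order $\sqrt d$ we find the law that replaces it: each eigenvalue splits into a geometric sequence with Poisson multiplicities, determined by skewness and kurtosis. For kernels such as the relu NTK, tail sums of the spectrum stay universal at every subexponential index. At exponential index we compute them exactly from a one-dimensional entropy, and show that Gaussian coordinates are their unique maximizer.

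## 1 Introduction

A wide neural network is described at initialization by its *Conjugate Kernel* (CK), and during lazy training by its *Neural Tangent Kernel* (NTK). The eigenvalues of these kernels are explicit only for very symmetric data, so it matters whether a spectrum computed for one distribution applies to another.

Yang and Salman (2019, Thm 3.1) gave a positive answer for the cube, the sphere, and the Gaussian. If $\Phi$ is the function describing the kernel on the sphere, then each fixed degree $k$ contributes about $d^k/k!$ eigenvalues of size about $\Phi^{(k)}(0)/d^k$. We call this pattern the *staircase*. Their proof treats each distribution with its own harmonic analysis. Later work covers i.i.d. coordinates with all moments finite, for random kernel matrices (Dubova et al., 2023), and anisotropic Gaussians, for polynomial kernels (Rizzi et al., 2026). These results also keep the degree fixed, so they see only polynomially many eigenvalues.

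**Our Contributions.** We let the coordinates have an arbitrary centered law of variance one, and follow the spectrum down to indices exponential in $d$.

- The staircase holds whenever the degree satisfies a Lindeberg-type condition. Fixed degrees always do, and with four moments the condition reads $k=o(\sqrt d)$ (Section 3).
- We compute the limiting spectrum at the threshold, both for finite fourth moment and for heavy tails. It is not the staircase. Even the cube and the sphere disagree there (Section 3).
- Tail sums of the eigenvalues remain universal up to index $e^{o(d)}$ (Section 4).
- At index $e^{\sigma d}$ they have an explicit limit, which separates the Gaussian from every other law, for every $\sigma>0$ (Section 5).

Earlier work is credited where it is used and discussed further in Appendix A. Proofs are in Appendix C.

## 2 Neural Kernels over Product Distributions

**Data.** Fix a law $\nu$ on $\mathbb R$, and let $X\sim\nu$ satisfy $\mathbb EX=0$ and $\mathbb EX^2=1$. Write $m_j=\mathbb EX^j$ when this exists. An input is $x\sim\nu^{\otimes d}$, and we put
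$$q=\|x\|^2/d,\qquad u=x/\|x\|,$$
with $u$ a fixed unit vector if $x=0$. Except in Section 3.1, the network receives the normalized input $\sqrt d\,u$. Random signs then give the boolean cube, and $\nu=\mathcal N(0,1)$ gives the sphere.

**Neural Kernels.** On normalized inputs, the CK or NTK of an MLP has the form
$$K(x,x')=\Phi(\langle u,u'\rangle),\qquad \Phi(z)=\sum_{n\ge0}a_nz^n,\qquad a_n\ge0,\quad \sum_na_n<\infty \tag{1}$$
(Yang and Salman, 2019). Our theorems concern general kernels of this form. We view $K$ as an integral operator on $L^2(\nu^{\otimes d})$. Its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are listed with multiplicity and padded with zeros. Put
$$D_k=\frac{d^k}{k!},\qquad \bar a_k=\sum_{n\ge k}a_n,\qquad \hat a_k=\max_{n\ge k}a_n+\frac{\bar a_k}{k}.$$
Step $k$ of the staircase has length $D_k$ and height $a_k/D_k=\Phi^{(k)}(0)/d^k$. We measure errors against $\hat a_k$, so they are relative errors whenever $\hat a_k=O(a_k)$.

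**Fact 2.1** (Chen and Xu, 2021). *For the NTK of a bias-free relu MLP with any fixed positive number of hidden layers, $a_n=(C_++(-1)^nC_-+o(1))\,n^{-3/2}$ with $C_+\ge C_->0$.*

For this kernel, $\hat a_k=O(a_k)$ along even $k$, and $\bar a_n\sim2C_+n^{-1/2}$.

## 3 The Staircase Is Universal up to a Sharp Degree

A general law need not produce large exact multiplicities, so we describe step $k$ through the sorted eigenvalues
$$\lambda(\xi)=\lambda_{\lceil\xi D_k\rceil},\qquad \xi>0.$$
For $c>0$ and $\theta\ge0$, let $Q_{c,\theta}$ be the nonincreasing rearrangement on $(0,\infty)$ of a function that equals $\theta^j$ on an interval of length $e^{-c/2}c^j/j!$, for each $j\ge0$, and vanishes outside these disjoint intervals. Here $0^0=1$.

**Theorem 3.1.** *Let $d\to\infty$ and $k=k(d)\ge1$, and fix $\xi>0$. The function $\Phi$ in (1) may depend on $d$.*

**(a) Universality.** *Suppose*
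$$\delta:=k\,\mathbb E\big[X^2\min(1,kX^2/d)\big]\to0. \tag{2}$$
*Then, for $\xi\ne1$,*
$$D_k\lambda(\xi)=a_k\mathbf 1\{\xi<1\}+o(\hat a_k). \tag{3}$$

**(b) The threshold with four moments.** *Suppose $m_4<\infty$ and $k^2/d\to c\in(0,\infty)$. Put $\theta=(m_4-1-m_3^2)/2\ge0$. Let $Y,Z$ be independent Poisson variables with means $cm_3^2/2$ and $c/2$. If $Q_{c,\theta}$ is continuous at $\xi$, then*
$$D_k\lambda(\xi)=e^{c/2-c\theta}\;\mathbb E[a_{k+Y+2Z}]\;Q_{c,\theta}(\xi)+o(\hat a_k).$$

**(c) The threshold with heavy tails.** *Suppose $\mathbb P(|X|>z)\sim Az^{-p}$ as $z\to\infty$, with $A>0$ and $p\in(2,4)$ irrational. Let $k\sim b\,d^{1-2/p}$ with $b>0$. Then, for $\xi\ne1$,*
$$D_k\lambda(\xi)=\exp\big(-Ab^{p/2}\,\Gamma(2-p/2)\big)\,a_k\mathbf 1\{\xi<1\}+o(\hat a_k).$$

For fixed $k$, condition (2) holds by dominated convergence. Then (3) is the staircase of Yang and Salman, now for every $\nu$. Because $\Phi$ may vary, the depth and the initialization variances may also change with $d$. Condition (2) is the one found by Yaskov (2021) for a different question, the Marchenko–Pastur law for samples of multilinear monomials.

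**What Happens at Degree $\sqrt d$?** The cube has $\theta=0$, so its step is shortened by the factor $e^{-c/2}$. The sphere has $\theta=1$, so its step is lengthened by $e^{c/2}$. The two heights differ by the factor $e^c$. When $\theta\notin\{0,1\}$, the step splits into infinitely many steps with successive ratio $\theta$. For example, uniform coordinates have $\theta=2/5$.

No law with four moments satisfies (3) in this regime, provided $\hat a_k=O(a_k)$ and $a_k>0$. If $\theta=0$, then $Q_{c,\theta}$ vanishes on $(e^{-c/2},1)$. If $\theta>0$, it is positive on $(1,e^{c/2})$.

**Corollary 3.2.** *Suppose $\mathbb E|X|^p<\infty$. If $2\le p<4$, then (3) holds for $k=O(d^{1-2/p})$. If $p\ge4$, it holds for $k=o(\sqrt d)$. For no $p$ can the exponent be increased, even for the bias-free relu NTK.*

### 3.1 Unnormalized Inputs

Without normalization, the CK or NTK is a positive semidefinite kernel $K^{\rm raw}(x,x')=\Phi(\langle u,u'\rangle,q,q')$, and $\Phi(\cdot,1,1)$ is the function in (1). Let $\chi_S(x)=\prod_{i\in S}x_i$. These functions are orthonormal for every $\nu$.

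**Proposition 3.3.** *(i) Fix $\Phi$. Suppose $\Phi(1,q,q')$ is continuous at $q=q'=1$, and that for some $r\ge1$ we have $K^{\rm raw}(x,x)\le C(1+q^r)$ and $\mathbb E|X|^{2r}<\infty$. Then, in trace norm,*
$$\Big\|K^{\rm raw}-\sum_{S\subseteq[d]}\frac{\Phi^{(|S|)}(0,1,1)}{d^{|S|}}\,\chi_S\otimes\chi_S\Big\|_1\to0.$$
*In particular, $K^{\rm raw}$ satisfies (3) with error $o(1)$ at every fixed $k$.*

*(ii) For a bias-free relu MLP, all of Theorem 3.1 holds for $K^{\rm raw}$.*

Yang and Salman prove the continuity and polynomial growth in (i) for polynomially bounded activations, with polynomially bounded derivative in the case of the NTK. So (i) covers their Gaussian case. It also shows that the boolean Fourier basis approximately diagonalizes the kernel for all these laws.

## 4 Tail Sums Stay Universal Much Longer

Past the threshold we turn to the coarser quantity
$$\mathrm{Tail}(m)=\sum_{i>m}\lambda_i.$$
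This is the least mean squared error with which $m$ fixed features can approximate a Gaussian process of covariance $K$.

**Theorem 4.1.** *Fix $\Phi$. Suppose $\log m/\log d\to\infty$ and $\log m=o(d)$. Let $k$ be the largest integer with $\binom{d+k-1}{k-1}\le m$. Then for every $\nu$ and every $\epsilon>0$,*
$$(1-o(1))\,\bar a_{\lceil(1+\epsilon)k\rceil}\le\mathrm{Tail}(m)\le\bar a_k.$$
*In particular, if $\bar a_n$ is regularly varying, then $\mathrm{Tail}(m)\sim\bar a_k$.*

## 5 Gaussian Coordinates Give the Heaviest Tail

For $t>0$, let $G_t$ be the operator on $L^2(\nu)$ with kernel $e^{-t(z-z')^2/2}$. Its eigenvalues $p_0\ge p_1\ge\cdots$ sum to one. Define
$$H_\nu(t)=\sum_jp_j\log\frac1{p_j},\qquad t_\nu(\sigma)=\sup\{t>0:H_\nu(t)<\sigma\}\in(0,\infty].$$

**Theorem 5.1.** *Fix $\Phi$ with $\bar a_n$ regularly varying of index $-\rho<0$. If $d^{-1}\log m\to\sigma\in(0,\infty)$, then*
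$$\frac{\mathrm{Tail}(m)}{\bar a_d}\to t_\nu(\sigma)^{-\rho}.$$
*For each $\sigma$, this limit is strictly larger for $\nu=\mathcal N(0,1)$ than for any other $\nu$.*

On the cube, $H_\nu(t)$ is the binary entropy of $(1-e^{-2t})/2$. On the sphere it is
$$H_{\mathcal N}(t)=(1+v)\log(1+v)-v\log v,\qquad\text{where } v>0,\ v+v^2=t. \tag{4}$$
By Fact 2.1, the theorem applies to the bias-free relu NTK of any depth, with $\rho=1/2$. Thus the range $\log m=o(d)$ of Theorem 4.1 is optimal for every non-Gaussian law.

## 6 Conclusion

We have located two points at which the spectrum of a neural kernel starts to depend on the data. With four moments, the sorted eigenvalues first detect skewness and kurtosis at degree $\sqrt d$. Regularly varying tail sums detect the law only at exponential index. Theorem 3.1 does not describe the $o(D_k)$ eigenvalues at the edges of a step, and between degrees $\sqrt d$ and $d$ we determine only tail sums. Rational indices in part (c) and dependent coordinates are also left open.

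## A Related Works

On the sphere, the fixed-degree staircase also appears in Ghorbani et al. (2021). Large degree in fixed dimension is treated by Bietti and Bach (2021) and Scetbon and Harchaoui (2021). The cube and the sphere have exact eigenvalue formulas, collected by Yang and Salman (2019), against which those two cases of Theorem 3.1(b) can be checked.

Liang et al. (2020) orthogonalize monomials one coordinate at a time to bound the spectra of kernel matrices under product laws. We use the same device after inserting a Gaussian weight. For anisotropic Gaussians, Wortsman and Loureiro (2025) find the eigenvalues up to constants, and Karkada et al. (2025) identify them in a wide-kernel limit. Rizzi et al. (2026) obtain exact asymptotics for polynomial kernels of fixed degree. Those papers allow anisotropy, which we do not. Dubova et al. (2023) prove universality of the global spectrum of kernel matrices with polynomially many samples.

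Growing degrees have been studied for sample covariance matrices of tensor features. Bryson et al. (2021) conjectured that $k=o(\sqrt d)$ is the right range for the Marchenko–Pastur law of multilinear monomials, and Yaskov (2021) proved it. Xie (2026) studies the threshold itself, and Cheng and Mikulincer (2026) treat tensor powers of exchangeable unconditional vectors. The multilinear model has identity population covariance. Our object is the population operator, where the difficulty comes from repeated variables and from the interaction of infinitely many degrees.

That entropy governs the approximation of tensor-power kernels is due to Lifshits and Tulyakova (2006). Neural kernels are generally not tensor powers, and Lemma C.4 supplies the comparison that we need. Lemma C.5(i) is an instance of the principle that Gaussian quantum states maximize entropy (Holevo et al., 1999).

## B A Brief Review of Operator Inequalities

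Let $s_i(A)$ be the singular values of $A$. We use the operator norm $\|A\|$, the trace norm $\|A\|_1$, and the Ky Fan norm
$$\|A\|_{(m)}=\sum_{i\le m}s_i(A)\le\min(\|A\|_1,\,m\|A\|).$$
For $A\succeq0$, $\|A\|_{(m)}$ is the maximum of $\operatorname{tr}AB$ over $0\preceq B\preceq I$ with $\operatorname{tr}B\le m$. Weyl's inequality states that $s_{i+j}(A+B)\le s_i(A)+s_{j+1}(B)$. By Cauchy–Schwarz,
$$\Big\|\sum_\alpha\phi_\alpha\otimes\phi_\alpha-\sum_\alpha\psi_\alpha\otimes\psi_\alpha\Big\|_1\to0\quad\text{if}\quad\sum_\alpha\|\phi_\alpha\|^2=O(1),\ \ \sum_\alpha\|\phi_\alpha-\psi_\alpha\|^2\to0. \tag{5}$$

The next lemma is an operator form of a result of Bapat and Sunder (1985). Functions act by multiplication.

**Lemma B.1.** *Let $A\succeq0$ be trace class and let $\sum_j\omega_j(x)^2\le1$. Multiplying the kernel of $A$ by $\sum_j\omega_j(x)\omega_j(x')$ does not increase $\|A\|_{(m)}$.*

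*Proof.* The new operator is $\sum_j\omega_jA\omega_j$. Its trace against $B$ is $\operatorname{tr}AB'$, where $B'=\sum_j\omega_jB\omega_j$. If $0\preceq B\preceq I$ and $\operatorname{tr}B\le m$, the same holds for $B'$. ∎

Let $T_n$ have kernel $\langle u,u'\rangle^n$, so that $K=\sum_na_nT_n$ and $\operatorname{tr}T_n=1$. In multi-index notation,
$$T_n=\sum_{|\alpha|=n}\phi_\alpha\otimes\phi_\alpha,\qquad\phi_\alpha=\sqrt{n!/\alpha!}\;u^\alpha.$$
Lemma B.1 and a count of monomials give
$$\|T_{n+1}\|_{(m)}\le\|T_n\|_{(m)},\qquad\operatorname{rank}\sum_{n<k}a_nT_n\le\binom{d+k-1}{k-1}\le\frac kd\,e^{k^2/2d}D_k. \tag{6}$$

## C Omitted Proofs

### C.1 The Staircase and Its Thresholds

The proof rests on the birthday problem. Given $x$, draw coordinates independently with probabilities $u_i^2$. Then $\phi_\alpha(x)^2$ is the probability that the first $n$ draws have count vector $\alpha$. If no coordinate repeats, the monomial is multilinear, and such monomials are nearly orthogonal. Repeated coordinates produce the corrections in (b) and (c). Let $R_n=\sum_i\alpha_i\mathbf 1\{\alpha_i\ge2\}$ be the number of the first $n$ draws that are involved in a repetition. It is nondecreasing in $n$.

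**Setup.** Put $t=k/d$ and $y=tX^2$, so that $\delta=d\,\mathbb E\min(y,y^2)$. Set $c=0$ in cases (a) and (c). In all three cases,
$$\frac{k^2}d\to c,\qquad\delta=O(1),\qquad\lim_{M\to\infty}\limsup_d\,d\,\mathbb E[y;y>M]=0,\qquad d\,\mathbb E[1-(1+y)e^{-y}]\to\mu, \tag{7}$$
where $\mu$ equals $0$, $cm_4/2$, and $Ab^{p/2}\Gamma(2-p/2)$, respectively.

In case (a), this follows from $1-(1+y)e^{-y}\le\min(y,y^2)$ and from $\delta\ge\frac34\min(k,k^2/4d)$. The latter holds because $\mathbb E[X^2;X^2\ge\frac14]\ge\frac34$. In case (b), use $d\,\mathbb Ey^2\to cm_4$ and dominated convergence. In case (c), $d\cdot\mathbb P(y>v)$ is at most $Cv^{-p/2}$ and tends to $Ab^{p/2}v^{-p/2}$, so (7) follows by integrating tails.

Passing to subsequences, we assume that $k\to\infty$ or that $k$ is constant. The latter occurs only in (a). If $\hat a_k=0$, the rank bound in (6) proves the theorem. Otherwise we rescale so that $\hat a_k=1$. Then $a_n\le1$ for $n\ge k$, and $\bar a_k\le k$.

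**Product Features.** Define functions of one variable by
$$w(z)=e^{-tz^2/2},\qquad f_j(z)=w(z)\frac{(\sqrt t\,z)^j}{\sqrt{j!}}.$$
A multi-index subscript denotes a tensor product, as in $f_\alpha=\bigotimes_if_{\alpha_i}$. With $\pi_n(v)=e^{-v}v^n/n!$,
$$f_\alpha=\sqrt{\pi_n(kq)}\;\phi_\alpha\qquad\text{for }|\alpha|=n. \tag{8}$$
Let $e_0,e_1$ be the Gram–Schmidt orthonormalization of $w,zw$ in $L^2(\nu)$. Then $e_0\to1$ and $e_1\to z$ in norm. Put $g_0=e_0$ and $g_1=e_1$. For $j\ge2$, let $g_j$ be any vector with $\|g_j-\sqrt d\,f_j\|\to0$. These vectors are bounded, since $d\sum_{j\ge2}\|f_j\|^2\le\delta$.

The *pattern* of $\alpha$ is $\tau=(r_2,r_3,\dots)$, where $r_j$ counts the entries equal to $j$. Write $r=\sum_jr_j$, and let $s=n-\sum_jjr_j$ be the number of ones. Let $T_{n,\tau}$ be the part of $T_n$ coming from multi-indices with pattern $\tau$. Finally, let $\Pi_n$ project onto the span of the $e_\alpha$ with $\alpha\in\{0,1\}^d$ and $|\alpha|=n$.

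***Proof of Theorem 3.1.*** Put $m=\lceil D_k\rceil$. Call a sequence of operators *$\epsilon$-small* if it is the sum of one of rank $o(D_k)$ and one with $\limsup\|\cdot\|_{(m)}\le\epsilon$. Suppose $\Delta\succeq0$ and $K-\Delta$ is $\epsilon$-small with $\epsilon>0$. Define $\lambda_\Delta(\xi)$ like $\lambda(\xi)$. For $0<\eta<\min(1,\xi)$ and large $d$, Weyl's inequality gives
$$D_k\lambda_\Delta(\xi+\eta)-3\epsilon/\eta\le D_k\lambda(\xi)\le D_k\lambda_\Delta(\xi-\eta)+3\epsilon/\eta. \tag{9}$$
Here we used $s_j\le\|\cdot\|_{(m)}/j$ with $j=\lceil\eta D_k/2\rceil$.

By (6), the degrees below $k$ have rank $o(D_k)$. If $k\to\infty$, Lemma C.2 below shows that the degrees above $k+L$ are $\epsilon$-small for a large fixed $L$. It remains to study $T_n$ for $n=k+l$ with $l\ge0$ fixed. For each fixed pattern, Lemma C.1 gives
$$\Big\|T_{n,\tau}-\frac{e^{c/2-\mu}}{d^rD_s}\sum_{\substack{|\alpha|=n\\ \text{pattern }\tau}}g_\alpha\otimes g_\alpha\Big\|_1\to0, \tag{10}$$
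provided that $k\to\infty$ or $r=0$. The number of terms in the sum is
$$\frac{d!}{(d-s-r)!\,s!\prod_jr_j!}\sim\frac{e^{-c/2}\,d^rD_s}{\prod_jr_j!}. \tag{11}$$

*Part (a).* The pattern with $r=0$ contributes $\Pi_n/D_n$, whose trace tends to one. The other patterns therefore have total trace $o(1)$, and
$$\|T_n-\Pi_n/D_n\|_1\to0. \tag{12}$$
For $l\ge1$ this gives $\|T_{k+l}\|_{(m)}\le m/D_{k+l}+o(1)\to0$. If $k$ is constant, (6) bounds all higher degrees at once: $\|\sum_{n>k}a_nT_n\|_{(m)}\le k\|T_{k+1}\|_{(m)}\to0$. In either case, $K-a_k\Pi_k/D_k$ is $\epsilon$-small for every $\epsilon>0$. Since $\operatorname{rank}\Pi_k\sim D_k$, (9) proves (a).

*Part (c).* For $j\ge2$, the functions $\sqrt d\,f_j$ are bounded in $L^2(\nu)$. They tend to zero pointwise because $dt^2\to0$, and hence they tend to zero weakly. So we may take $g_j$ to be the projection of $\sqrt d\,f_j$ onto $\{e_0,e_1\}^\perp$.

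Fix a pattern with $r\ge1$. Then
$$d^rD_s/D_k\sim d^rt^{k-s}\asymp d^{\,r-2(k-s)/p},$$
and the exponent is nonzero because $p$ is irrational. If it is negative, $T_{n,\tau}$ has rank $o(D_k)$ by (11). Suppose it is positive. The vectors $g_\alpha,g_{\alpha'}$ are orthogonal unless $\alpha,\alpha'$ have their zeros and their ones in the same places. Their Gram matrix thus has blocks of size at most $r!$, and bounded norm. So $\|T_{n,\tau}\|_{(m)}\le Cm/(d^rD_s)+o(1)\to0$.

The patterns with $\sum_jjr_j>J$ have total trace $\mathbb P(R_n>J)$. By Lemma C.3, this is as small as we wish for large $J$. Only finitely many patterns remain, and the one with $r=0$ contributes $e^{-\mu}\Pi_n/D_n$. Hence $K-e^{-\mu}a_k\Pi_k/D_k$ is $\epsilon$-small for every $\epsilon>0$, and (9) proves (c).

*Part (b).* In $L^2(\nu)$ we have $\sqrt d\,f_2\to\sqrt{c/2}\,z^2$. The function $z^2-1-m_3z$ is orthogonal to $1$ and $z$, and has squared norm $2\theta$. If $\theta>0$, let $e_2$ be the third Gram–Schmidt vector of $w,zw,z^2w$. If $\theta=0$, adjoin a new orthogonal unit vector $e_2$ to $L^2(\nu)$, which only adds zero eigenvalues. We may take
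$$g_2=\sqrt{c/2}\,\big(e_0+m_3e_1+\sqrt{2\theta}\,e_2\big),\qquad\|g_2\|^2=\mu.$$

By (10) and (11), the pattern with $r$ twos and no larger entry has limiting trace $e^{-\mu}\mu^r/r!$. These limits sum to one. Fix $J$ and put $\epsilon_J=\mathbb P(\mathrm{Poisson}(\mu)>J)$. Since $d^rD_{n-2r}\sim c^rD_n$, we get
$$\|T_n-F/D_k\|_1\le\epsilon_J+o(1),\qquad F=e^{c/2-\mu}\frac{D_k}{D_n}MM^\top.$$
The rows of $M$ correspond to the orthonormal vectors $e_\beta$, $\beta\in\{0,1,2\}^d$. Its columns correspond to those $\alpha\in\{0,1,2\}^d$ with $|\alpha|=n$ and at most $J$ twos. If $\beta$ has $j$ twos, and $\alpha$ arises from $\beta$ by raising $i_1$ ones and $i_0$ zeros to twos, then
$$M_{\beta\alpha}=\theta^{j/2}\,(m_3/\sqrt2)^{i_1}\,(1/\sqrt2)^{i_0}.$$
All other entries vanish. Constants below may depend on $J$ and $l$.

*Only the block $|\beta|=k$ matters.* Each column of $M$ has at most $3^J$ nonzero entries. Row $\beta$ has $O(k^{n-|\beta|})$ of them, because $i_1+2i_0=n-|\beta|$ and $d\asymp k^2$. Also $D_k/D_n\sim t^l\asymp k^{-l}$. So row $\beta$ of $F$ has absolute sum $O(k^{k-|\beta|})$.

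The principal block $|\beta|=k$ therefore has norm $O(1)$, and the principal block $|\beta|>k$ has norm $O(1/k)$. Since $F\succeq0$, the block joining them has norm $O(k^{-1/2})$. The rows and columns with $|\beta|<k$ contribute rank $o(D_k)$ by (6).

*That block is nearly diagonal.* Let $\beta\ne\beta'$ both have degree $k$, and choose $i$ with $\beta'_i>\beta_i$. A column that is nonzero in both rows must raise site $i$ of $\beta$. There are $O(k^{l-1})$ such columns, so $F_{\beta\beta'}=O(1/k)$. The block has $O(D_k)$ nonzero rows, each of absolute sum $O(1)$. Its off-diagonal part thus has squared Hilbert–Schmidt norm $O(D_k/k)$, and hence trace norm $O(D_k/\sqrt k)=o(D_k)$.

*The diagonal.* If $|\beta|=k$ and $\beta$ has $j\le J$ twos, then
$$F_{\beta\beta}=e^{c/2-\mu}\frac{D_k}{D_n}\,\theta^j\sum_{\substack{i_1+2i_0=l\\ i_1+i_0\le J-j}}\binom{k-2j}{i_1}\binom{d-k+j}{i_0}\Big(\frac{m_3^2}2\Big)^{i_1}2^{-i_0}.$$
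Using $kt=dt^2\to c$ and $\mu=c\theta+cm_3^2/2+c/2$, we find
$$F_{\beta\beta}\to e^{c/2-c\theta}\,\theta^j\;\mathbb P(Y+2Z=l,\ Y+Z\le J-j).$$
By (11), the number of such $\beta$ is asymptotic to $D_ke^{-c/2}c^j/j!$. Dropping the condition $Y+Z\le J-j$ therefore changes $F/D_k$ in trace norm by at most
$$\sum_{j\le J}e^{-c\theta}\frac{(c\theta)^j}{j!}\,\mathbb P(Y+Z>J-j)+o(1)\le\epsilon_J+o(1).$$

*Conclusion.* Writing $j(\beta)$ for the number of twos, put
$$\Delta_J=\frac{e^{c/2-c\theta}}{D_k}\sum_{|\beta|=k,\ j(\beta)\le J}\theta^{j(\beta)}\,e_\beta\otimes e_\beta,\qquad\operatorname{tr}\Delta_J\le1+o(1).$$
We have shown that $T_{k+l}-\mathbb P(Y+2Z=l)\Delta_J$ is $2\epsilon_J$-small. Sum over $l\le L$ with weights $a_{k+l}\le1$, choosing first $L$ and then $J$ large. Then $K-\mathbb E[a_{k+Y+2Z}]\Delta_J$ is $\epsilon$-small.

Fix $\eta<\min(1,\xi/2)$. For large $J$ and $d$, the multiplicities above place both numbers $e^{c\theta-c/2}D_k\lambda_{\Delta_J}(\xi\pm\eta)$ between $Q_{c,\theta}(\xi+2\eta)$ and $Q_{c,\theta}(\xi-2\eta)$. Apply (9), let $\epsilon\to0$, and then let $\eta\to0$. ∎

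We now prove the three lemmas used above.

**Lemma C.1.** *Fix $l\ge-1$ and a pattern $\tau$, and let $n=k+l$. If $k\to\infty$ or $r=0$, then (10) holds.*

*Proof.* The ratio $\pi_n(kq)/\pi_n(k)=e^{-k(q-1)}q^n$ is at most $e^{-l}(n/k)^n=O(1)$. It tends to one in probability, because $q\to1$ and $k|q-1|$ is tight by Lemma C.3. By (8) and bounded convergence,
$$\sum_{|\alpha|=n}\big\|\phi_\alpha-f_\alpha/\sqrt{\pi_n(k)}\big\|^2=\mathbb E\Big(1-\sqrt{\pi_n(kq)/\pi_n(k)}\Big)^2\to0.$$

Let $\epsilon_0=\mathbb E[e^{-y}-1+y]$ and $\epsilon_1=\mathbb E[y(1-e^{-y})]$. Both lie in $[0,\delta/d]$, and $d(\epsilon_1-\epsilon_0)\to\mu$. We have $\|w\|^2=1-t+\epsilon_0$ and $\|zw\|^2=1-\epsilon_1/t$. Since $\delta^2/k\to0$, expanding the logarithms gives
$$\log\big(e^k\|w\|^{2(d-s-r)}\|zw\|^{2s}\big)=\frac{k^2}{2d}-d(\epsilon_1-\epsilon_0)+o(1)\to\frac c2-\mu.$$
Next, $\mathbb EX=0$ and Cauchy–Schwarz give
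$$|\langle w,zw\rangle|=|\mathbb EX(1-e^{-y})|\le\sqrt{\delta/d}. \tag{13}$$
So the unit vectors $zw/\|zw\|$ and $e_1$ have inner product $1-O(1/d)$. Their $s$-fold tensor powers are at distance $o(1)$. Finally,
$$\frac{t^s}{\pi_n(k)}=\frac{e^k}{D_s}\cdot\frac{n!}{s!\,k^{n-s}}\sim\frac{e^k}{D_s}.$$
Together these show that, uniformly over $\alpha$ with pattern $\tau$,
$$\frac{f_\alpha}{\sqrt{\pi_n(k)}}=\Big(\frac{e^{c/2-\mu}}{d^rD_s}\Big)^{1/2}\big(g_\alpha+o(1)\big),$$
with the error measured in norm. Now apply (5) and (11). ∎

**Lemma C.2.** *If $k\to\infty$ and $m=\lceil D_k\rceil$, then $\lim_{L\to\infty}\limsup_d\big\|\sum_{l>L}a_{k+l}T_{k+l}\big\|_{(m)}=0$.*

*Proof.* Let $U=k|q-1|+R_{2k}$. We show that for large $d$, uniformly in $1\le l\le k$,
$$\|T_{k+l}\|_{(m)}\le3\,\mathbb P(U>l/2)+Ce^{-l}. \tag{14}$$
This suffices. By (6), the norm in the lemma is at most $\sum_{L<l\le k}\|T_{k+l}\|_{(m)}+k\|T_{2k}\|_{(m)}$. By (14), that is at most $12\,\mathbb E[U;U>L/2]+Ce^{-L}+o(1)$, and Lemma C.3 applies.

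*We first reweight so that $f_0$ and $f_1$ become exactly orthogonal.* Let $\zeta(z)=\operatorname{sgn}z-\mathbb E\operatorname{sgn}X$ and $h=1+\gamma\zeta$, where
$$\gamma=-\frac{\mathbb E[Xe^{-y}]}{\mathbb E[X\zeta(X)e^{-y}]}.$$
The denominator tends to $\mathbb E|X|>0$, so $\gamma=O(d^{-1/2})$ by (13). Hence $h>0$, $\mathbb Eh=1$ and $\mathbb Eh^{-1}\le1+C/d$. By Markov's inequality, $h_*(x)=\prod_ih(x_i)$ satisfies $\mathbb P(h_*<e^{-l})\le Ce^{-l}$.

Put $\tilde f_j=\sqrt h\,f_j$. Then $\tilde f_0\perp\tilde f_1$. Since $t\gamma=O(1/d)$,
$$\|\tilde f_0\|^2\le\min(1,\,1-t+C/d),\qquad\|\tilde f_1\|^2\le t(1+2|\gamma|),\qquad\epsilon_2:=\sum_{j\ge2}\|\tilde f_j\|^2\le C/d.$$
For any coefficients $v_j$, the triangle and Cauchy–Schwarz inequalities give
$$\Big\|\sum_jv_j\tilde f_j\Big\|^2\le(1+\epsilon_2)\Big(v_0^2\|\tilde f_0\|^2+v_1^2\|\tilde f_1\|^2+\sum_{j\ge2}v_j^2\Big).$$
This inequality between positive semidefinite matrices passes to their $d$-th tensor powers.

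Let $n=k+l$. Call $\alpha$ with $|\alpha|=n$ *good* if it has at least $k+l/2$ ones. It also has at least $d-n$ zeros. Since $k=O(\sqrt d)$,
$$\Big\|\sum_{\alpha\text{ good}}v_\alpha\tilde f_\alpha\Big\|^2\le(1+\epsilon_2)^d\,\|\tilde f_0\|^{2(d-n)}\|\tilde f_1\|^{2k+l}\sum v_\alpha^2\le Ce^{-k}t^{k+l/2}\sum v_\alpha^2. \tag{15}$$

*We now remove the weights.* Let $E$ be the event that $k|q-1|\le l/2$ and $h_*\ge e^{-l}$. On $E$ we have $q\ge1/2$, so $e^{-k(q-1)}q^n\ge e^{-5k|q-1|}$. Hence $h_*\pi_n(kq)\ge e^{-4l}\pi_n(k)$ on $E$.

Let $T'$ be the part of $T_n$ coming from good $\alpha$. By (8), (15) and $n!/k^n\le2^lk!/k^k$,
$$\|\mathbf 1_ET'\mathbf 1_E\|\le\frac{Ce^{4l}e^{-k}t^{k+l/2}}{\pi_n(k)}\le\frac{C(2e^4\sqrt t)^l}{D_k}\le\frac{Ce^{-l}}{D_k}.$$
Moreover, $T'\preceq2\,\mathbf 1_ET'\mathbf 1_E+2\,\mathbf 1_{E^c}T'\mathbf 1_{E^c}$, and the last term has trace at most $2\,\mathbb P(E^c)$. Finally, $\operatorname{tr}(T_n-T')=\mathbb P(R_n>l/2)$. Adding the three contributions proves (14). ∎

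**Lemma C.3.** *The variable $U=k|q-1|+R_{2k}$ satisfies $\lim_{L\to\infty}\limsup_d\mathbb E[U;U>L]=0$.*

*Proof.* Fix $M\ge1$. We bound $U$ by a sum $U'+U''$ of nonnegative variables with $\mathbb EU'^2=O_M(1)$ and $\mathbb EU''\le Cd\,\mathbb E[y;y>M]$, where $C$ is absolute. The lemma then follows from (7) and
$$U\mathbf 1\{U>L\}\le2U'\mathbf 1\{U'>L/2\}+2U''.$$

Let $y_i=tx_i^2$, so that $k(q-1)=\sum_i(y_i-\mathbb Ey_i)$. Split each $y_i$ according to whether $y_i\le M$. The centered small parts have total variance at most $M\delta$. The centered large parts have total $L^1$ norm at most $2d\,\mathbb E[y;y>M]$. This handles $k|q-1|$. It also handles $R_{2k}$ on $\{q<1/2\}$, where $R_{2k}\le2k\le4k|q-1|$.

On $\{q\ge1/2\}$ we have $2ku_i^2\le4y_i$. Let $B_i$ count the first $2k$ draws that land on $i$. The coordinates with $y_i>M$ receive at most $4d\,\mathbb E[y;y>M]$ draws in expectation. The others contribute at most $W=\sum_{y_i\le M}B_i(B_i-1)$ to $R_{2k}$. With $v_i=4y_i\mathbf 1\{y_i\le M\}$, the multinomial factorial moments give
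$$\mathbb E[W^2\mid x]\le\Big(\sum_iv_i^2\Big)^2+4\sum_iv_i^3+2\sum_iv_i^2.$$
The $v_i$ are independent and at most $4M$, and $d\,\mathbb Ev_1^2\le16M\delta$. So the right side has mean $O_M(1)$. ∎

***Proof of Corollary 3.2.*** If $p\ge4$, then $\delta\le m_4k^2/d$. If $2\le p<4$, then
$$\delta=k^{p/2}d^{1-p/2}\;\mathbb E\big[|X|^p\min(y^{1-p/2},y^{2-p/2})\big].$$
The prefactor is bounded, and the minimum is at most one and tends to zero. So (2) holds in both ranges. For sharpness, take $k$ even and use Fact 2.1. If $p\ge4$, apply part (b). If $p<4$, apply part (c) to a law whose tail index is irrational and slightly larger than $p$. ∎

### C.2 Unnormalized Inputs

***Proof of Proposition 3.3.*** (i) Let $\Psi$ be a feature map for $K^{\rm raw}$. For $x\neq0$,
$$\|\Psi(x)-\Psi(\sqrt d\,u)\|^2=\Phi(1,q,q)-2\Phi(1,q,1)+\Phi(1,1,1).$$
So the left side tends to zero in probability. It is at most $C(1+q^r)\le C(1+d^{-1}\sum_i|x_i|^{2r})$, which is uniformly integrable. Its mean therefore tends to zero, and $\|K^{\rm raw}-K\|_1\to0$ by (5).

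Now take $k=1$. Lemma C.1 gives (12) for every fixed $n\ge0$. We have
$$1-\langle e_0,1\rangle^2=\operatorname{Var}(w)/\|w\|^2=O(\delta/d)=o(1/d),$$
and $e_1\to z$. So $\|e_\alpha-x^\alpha\|\to0$ uniformly over multilinear $\alpha$ of degree $n$. By (5),
$$\Big\|T_n-D_n^{-1}\sum_{|S|=n}\chi_S\otimes\chi_S\Big\|_1\to0.$$
These norms are at most two, so we may sum against $a_n$ by dominated convergence. The eigenvalue claim follows from (9).

(ii) By homogeneity, $K^{\rm raw}=\sqrt q\,K\sqrt q$. Normalize $\hat a_k=1$. The degrees below $k$ still have rank $o(D_k)$, so consider $K'=\sum_{n\ge k}a_nT_n$.

Let $\epsilon=k^{-1/2}$ if $k\to\infty$, and $\epsilon=0$ if $k$ is constant. Put $\omega=\sqrt q$ where $|q-1|\le\epsilon$, and $\omega=1$ elsewhere. The singular values of $\omega K'^{1/2}$ and $K'^{1/2}$ agree up to a uniform factor $1+o(1)$. The operator $(\sqrt q-\omega)K'^{1/2}$ has squared Hilbert–Schmidt norm
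$$\bar a_k\,\mathbb E(\sqrt q-\omega)^2\le\mathbb E\big[k|q-1|;\,|q-1|>\epsilon\big]\to0.$$
The limit follows from Lemma C.3 if $k\to\infty$, and from the law of large numbers in $L^1$ otherwise. For fixed $\eta>0$, its singular value of index $\lceil\eta D_k\rceil$ is therefore $o(D_k^{-1/2})$. Weyl's inequality transfers the asymptotics of $\sqrt{D_k\lambda(\xi)}$ from $K$ to $K^{\rm raw}$ at each continuity point. ∎

### C.3 Tail Sums

The idea is that $T_n$ behaves like the tensor power $\Gamma_t=G_t^{\otimes d}$ with $t\approx n/d$. In this subsection $t$ is a free parameter. Given $x$, let $N$ be Poisson with mean $t\|x\|^2$. If $td\to\infty$, then $N/(td)\to1$ in probability.

Let $j_1,\dots,j_d$ be independent with law $(p_j)$, and put $\Lambda=\prod_ip_{j_i}$. This is an eigenvalue of $\Gamma_t$, sampled with probability equal to its size. Hence, for every $v>0$,
$$\mathbb P(\Lambda\ge1/m)\le\|\Gamma_t\|_{(m)}\le mv+\mathbb P(\Lambda>v). \tag{16}$$
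Also, by the triangle inequality and (6), for every $n$,
$$\mathrm{Tail}(m)\ge\sum_ja_j\big(1-\|T_j\|_{(m)}\big)\ge\bar a_n\big(1-\|T_n\|_{(m)}\big). \tag{17}$$

***Proof of Theorem 4.1.*** The upper bound follows from the rank bound in (6). The hypotheses give $k\to\infty$, $k=o(d)$ and $\log m\sim k\log(d/k)$. Take $n=\lceil(1+\epsilon)k\rceil$ and $t=(1+\epsilon/2)k/d$. With $X'$ an independent copy of $X$,
$$p_0\ge\mathbb Ee^{-t(X-X')^2/2}\ge1-t,\qquad p_0^2\le\operatorname{tr}G_t^2=\mathbb Ee^{-t(X-X')^2}=1-2t+o(t).$$
So $1-p_0\sim t$, and $p_j\le t$ for $j\ge1$. With probability tending to one, at least $(1+\epsilon/4)k$ of the $j_i$ are nonzero, and then $\Lambda\le v:=t^{(1+\epsilon/4)k}$.

Since $(n+1)mv\to0$, (16) gives $\|\Gamma_t\|_{((n+1)m)}\to0$. Lemma C.4 then gives $\|T_n\|_{(m)}\to0$, and (17) proves the lower bound. In the regularly varying case, let $\epsilon\to0$. ∎

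***Proof of Theorem 5.1.*** By Lemma C.5, $H_\nu$ is finite and strictly increasing, and tends to zero at zero. For fixed $t'$, the law of large numbers gives $-d^{-1}\log\Lambda\to H_\nu(t')$. By (16), $\|\Gamma_{t'}\|_{(m)}$ tends to one if $t'<t_\nu(\sigma)$, and to zero if $t'>t_\nu(\sigma)$.

Let $n=\lceil td\rceil$, and apply Lemma C.4 with a parameter $t'$ strictly between $t$ and $t_\nu(\sigma)$. For any sequence with $d^{-1}\log m\to\sigma$, we obtain
$$\|T_n\|_{(m)}\to\begin{cases}1,&t<t_\nu(\sigma),\\0,&t>t_\nu(\sigma).\end{cases} \tag{18}$$
For $t>t_\nu(\sigma)$, (17) now gives $\liminf\mathrm{Tail}(m)/\bar a_d\ge t^{-\rho}$.

Let $t<t_\nu(\sigma)$. Choose $\eta\in(0,t)$ so small that $n_0=\lceil\eta d\rceil$ satisfies $\binom{d+n_0}{n_0}\le m/2$ for large $d$. Put $m'=\lfloor m/2n\rfloor$. Keep all of $a_jT_j$ for $j<n_0$, and its top $m'$ eigendirections for $n_0\le j<n$. The result is dominated by $K$ and has rank at most $m$. By (6) and (18),
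$$\mathrm{Tail}(m)\le\bar a_{n_0}\big(1-\|T_n\|_{(m')}\big)+\bar a_n=(t^{-\rho}+o(1))\,\bar a_d.$$
Letting $t\to t_\nu(\sigma)$ proves the limit, including the case $t_\nu(\sigma)=\infty$.

Finally, let $\nu$ be non-Gaussian and put $t_0=t_{\mathcal N}(\sigma)$. By (4), $t_0$ is finite and $H_{\mathcal N}(t_0)=\sigma$. By Lemma C.5, $H_\nu(t_0)<\sigma$, and so
$$H_\nu(t_0+t')\le H_\nu(t_0)+H_{\mathcal N}(t')<\sigma$$
for small $t'>0$. Thus $t_\nu(\sigma)>t_0$. ∎

**Lemma C.4.** *For all $t>0$ and $m,n\ge1$,*
$$\|\Gamma_t\|_{(m)}-\mathbb P(N<n)\le\|T_n\|_{(m)}\le\|\Gamma_t\|_{((n+1)m)}+\mathbb P(N>n).$$

*Proof.* Let $\omega_j(x)=\sqrt{\pi_j(t\|x\|^2)}$. Expanding the exponential gives $\Gamma_t=\sum_j\omega_jT_j\omega_j$. The terms with $j<n$ have total trace $\mathbb P(N<n)$. The sum of the others is the kernel of $T_n$ multiplied by a positive semidefinite kernel with diagonal at most one. Lemma B.1 gives the first inequality.

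For the second, let $A\preceq T_n$ be the part of $T_n$ on its top $m$ eigendirections. For $j\le n$, Lemma B.1 gives
$$\|\omega_jT_j\omega_j\|_{(m)}\ge\|\omega_jT_n\omega_j\|_{(m)}\ge\operatorname{tr}(\omega_jA\omega_j).$$
Project onto the span of the top $m$ eigenvectors of all the operators $\omega_jT_j\omega_j$, $j\le n$. This yields
$$\|\Gamma_t\|_{((n+1)m)}\ge\sum_{j\le n}\operatorname{tr}(\omega_jA\omega_j)\ge\operatorname{tr}A-\sum_{j>n}\operatorname{tr}(\omega_jT_n\omega_j)=\|T_n\|_{(m)}-\mathbb P(N>n).\qquad∎$$

**Lemma C.5.** *(i) Formula (4) holds, and $H_\nu(t)\le H_{\mathcal N}(t)$, with equality only for $\nu=\mathcal N(0,1)$. (ii) $H_\nu$ is strictly increasing. (iii) $H_\nu(t+t')\le H_\nu(t)+H_\nu(t')$.*

*Proof.* The entropy of the spectrum of a positive semidefinite matrix of trace one is at most the entropy of its diagonal. When these are finite, equality forces the matrix to be diagonal. Both statements follow by applying Jensen's inequality to each diagonal entry.

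(i) We use the Hermite expansion of the Gaussian kernel (Zhu et al., 1997). Let $B=\sqrt{1+4t}$ and $\kappa=(B-1)/(B+1)$, and put
$$\psi_j(z)=\sqrt{(1-\kappa)\kappa^j}\;B^{1/4}e^{-(B-1)z^2/4}\,\frac{\mathrm{He}_j(\sqrt B\,z)}{\sqrt{j!}}.$$
Mehler's formula gives $\sum_j\psi_j(z)\psi_j(z')=e^{-t(z-z')^2/2}$. So $\Sigma_\nu=\mathbb E\,\psi(X)\psi(X)^\top$ has the same nonzero eigenvalues as $G_t$. For Gaussian $X$, it is diagonal with entries $(1-\kappa)\kappa^j$. This is the geometric law of mean $v=(B-1)/2$, which proves (4).

Mehler's formula also shows that $\sum_js^j\psi_j(z)^2=\exp(A_0(s)+A_1(s)z^2)$ for $s$ near one, with $A_0,A_1$ smooth and vanishing at one. Differentiating at $s=1$ shows that $\sum_jj\psi_j(z)^2$ is affine in $z^2$. Hence the diagonal of $\Sigma_\nu$ is a law of mean $v$ for every $\nu$.

The geometric law uniquely maximizes entropy at a given mean. So $H_\nu(t)\le H_{\mathcal N}(t)$, and equality forces $\Sigma_\nu=\Sigma_{\mathcal N}$. In that case $\mathbb Ee^{-t(X-z)^2}=\psi(z)^\top\Sigma_\nu\psi(z)$ is the same function of $z$ for both laws. Taking Fourier transforms gives $\nu=\mathcal N(0,1)$.

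(ii) Let $p,p'$ be the sorted spectra at $t<t'$. By Lemma B.1, the partial sums of $p$ dominate those of $p'$. They are not all equal, since $\operatorname{tr}G_t^2$ is strictly decreasing. Gibbs' inequality and the monotonicity of $\log(1/p'_j)$ in $j$ give
$$H_\nu(t)<\sum_jp_j\log(1/p'_j)\le H_\nu(t').$$

(iii) The tensor product of the feature maps $\psi$ at $t$ and $t'$ is a feature map at $t+t'$. Write its second moment matrix in the product of the eigenbases of the two matrices $\Sigma_\nu$. Since each $\psi(z)$ is a unit vector, the diagonal is a joint law whose marginals are the spectra of $G_t$ and $G_{t'}$. Its entropy is at most $H_\nu(t)+H_\nu(t')$. ∎
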